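# CLIPPED META-LEARNING BOUNDS: A SHORT PAC-BAYES PROOF FOR LOCALIZED PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Localized meta-learning predicts a prior for each task from that task's sample. Its main guarantee, Theorem 2 of Liu et al. (2021), was derived from a hierarchical PAC-Bayes bound in every observed task and a union bound over these tasks. We give a shorter proof that needs neither. We bound the risk on one new task with the meta-parameter fixed, clip this bound at 1, and use it as the loss at the environment level. This keeps all the constants of the original derivation and removes one complexity term. The printed statement omits three conditions that its derivation uses, and we show that it can fail without them. Our bound needs none of the three, and it implies the printed inequality when they hold.

## 1 INTRODUCTION

A meta learner observes finitely many tasks and is judged on a new one. PAC-Bayes analyses of this problem (Pentina & Lampert, 2014; Amit & Meir, 2018) describe what it learns as a distribution over priors. Liu et al. (2021) let the prior adapt to the task through a predictor built from Local Coordinate Coding (LCC). Their Theorem 2 is a generalization bound for this Localized Meta-Learning (LML) framework. We write (L9) for its printed form, their Eq. (9), and (L35) for the form reached in their proof, their Eq. (35).

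That proof controls the true risk of each of the $n$ observed tasks. The hyperposterior depends on these tasks, so every within-task estimate must hold for all hyperposteriors at once. This leads to $n$ PAC-Bayes bounds on the joint space of meta-parameters and classifiers, a decomposition of the joint KL divergence, and a union bound.

The true risks of the observed tasks do not appear in the theorem, however, and there is no need to estimate them. Following an order of argument due to Maurer (2005), we carry out the within-task analysis on the *new* task, where the meta-parameter can be held fixed. Appendix A discusses earlier work.

Our contributions are: (1) a proof of the LML bound from one approximation lemma and two applications of Catoni's inequality; (2) a stronger conclusion, valid for every base learner and hyperposterior, in which the hyperposterior's divergence is paid only once; (3) counterexamples showing that the conditions under which we recover (L9) cannot be deleted.

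## 2 PRELIMINARIES

We recall the setting and the two classical inequalities we use. All maps are assumed measurable.

### 2.1 Local Coordinate Coding

**Definition 1. (Lipschitz Smoothness; Yu et al., 2009.)** A map $\phi:\mathbb R^d\to\mathbb R^{d_{\mathbf w}}$ is $(\alpha,\beta)$-Lipschitz smooth if, for all $\mathbf x,\mathbf x'$,
$$\|\phi(\mathbf x')-\phi(\mathbf x)\|\le\alpha\|\mathbf x'-\mathbf x\|,\qquad \|\phi(\mathbf x')-\phi(\mathbf x)-\nabla\phi(\mathbf x)^\top(\mathbf x'-\mathbf x)\|\le\beta\|\mathbf x'-\mathbf x\|^2 .$$

**Definition 2. (Coordinate Coding; Yu et al., 2009.)** A coding consists of a finite set of anchors $C\subset\mathbb R^d$ and real weights $\gamma_{\mathbf u}(\mathbf x)$ with $\sum_{\mathbf u\in C}\gamma_{\mathbf u}(\mathbf x)=1$. We write $\bar{\mathbf x}=\sum_{\mathbf u}\gamma_{\mathbf u}(\mathbf x)\mathbf u$.

### 2.2 PAC-Bayes Meta-Learning

Inputs lie in a compact set $\mathcal X\subset\mathbb R^d$ of diameter at most $R$. Labels lie in $\{1,\dots,K\}$, and the loss takes values in $[0,1]$. A classifier $h_{\mathbf w}$ has one parameter block $\mathbf w[k]\in\mathbb R^{d_{\mathbf w}}$ for each class.

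A task is a triple $T=(D,m,S)$ with $(D,m)\sim\tau$ and $S\sim D^m$. The observed tasks $T_i=(D_i,m_i,S_i)$, $i=1,\dots,n$, are independent copies of $T$.

Given a meta-parameter $\mathbf v$, the base learner returns the posterior $Q=\mathcal N(\mathbf w^Q,\sigma_{\mathbf w}^2I)$. Here $\mathbf w^Q=\mathbf w^Q(\mathbf v,T)$ is any fixed map, and we put $\mathbf w_i^Q=\mathbf w^Q(\mathbf v,T_i)$. Let $L(\mathbf v,T)$ and $\hat L(\mathbf v,T)$ be the average loss of $h_{\mathbf w}$, $\mathbf w\sim Q$, under $D$ and on $S$ respectively. For a hyperposterior $\mathcal Q$ over $\mathbf v$, we write $\mathbb E_{\mathbf v}$ for expectation under $\mathcal Q$ and set
$$er(\mathcal Q)=\mathbb E_{\mathbf v}\mathbb E_T\,L(\mathbf v,T),\qquad \hat{er}(\mathcal Q)=\frac1n\sum_{i=1}^n\mathbb E_{\mathbf v}\hat L(\mathbf v,T_i).$$

### 2.3 Classical Inequalities

For $c>0$ let $c'=c/(1-e^{-c})$.

**Catoni's inequality (Catoni, 2007).** Let $X,X_1,\dots,X_N$ be i.i.d., let $g(f,X)\in[0,1]$, and fix a distribution $\pi$ over $f$, $c>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every distribution $\rho$ satisfies
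$$\mathbb E_{f\sim\rho}\mathbb E_X\, g(f,X)\le \frac{c'}N\sum_{j=1}^N\mathbb E_{f\sim\rho}\,g(f,X_j)+\frac{c'}{cN}\Big(KL(\rho\|\pi)+\log\frac1\delta\Big).\tag{1}$$

**McDiarmid's inequality (McDiarmid, 1989).** Suppose a real function $F$ of independent variables changes by at most $b_j$ when its $j$-th argument changes. Then $\mathbb P(F-\mathbb EF>s)\le\exp(-2s^2/\sum_jb_j^2)$ for $s>0$.

## 3 PAC-BAYES LOCALIZED META-LEARNING BY CLIPPING

### 3.1 Motivation and Overall Framework

Let $B(\mathbf v,T)\ge0$ be a proposed bound on $L(\mathbf v,T)$. Since $L\le1$, for any $W\ge0$,
$$L\le(1+W)B\quad\Longrightarrow\quad L\le\min\{1,B\}+W.\tag{2}$$
The conclusion is trivial when $B\ge1$, and otherwise $WB\le W$.

If $W$ has small mean for each fixed $\mathbf v$, then the risk on a new task is at most the mean of $\min\{1,B\}$ plus a small error. This clipped quantity is a $[0,1]$-valued loss on tasks, so (1) bounds its mean by its average over the observed tasks. It remains to find $B$ and $W$.

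### 3.2 LCC-Based Prior Predictor

Fix a coding and a family of embeddings $\phi_{\mathbf v}$ before the tasks are drawn. Each $\phi_{\mathbf v}$ is $(\alpha,\beta)$-Lipschitz smooth. Liu et al. take $\alpha,\beta$ to be constants, and we also allow them to depend on $\mathbf v$.

Let $S[k]$ be the list of inputs in $S$ with label $k$, and let $m[k]$ be its length. The expected and LCC-based prior predictors are
$$\Phi_{\mathbf v}(D)[k]=\mathbb E_D[\phi_{\mathbf v}(\mathbf x)\mid y=k],\qquad \bar\Phi_{\mathbf v}(S)[k]=\frac1{m[k]}\sum_{\mathbf x\in S[k]}\sum_{\mathbf u\in C}\gamma_{\mathbf u}(\mathbf x)\phi_{\mathbf v}(\mathbf u).$$
The base learner of Section 2.2 may use a prior centered at either one. Define the coding error and the approximation term by
$$O_k=\frac1{m[k]}\sum_{\mathbf x\in S[k]}\Big(\alpha\|\mathbf x-\bar{\mathbf x}\|+\beta\sum_{\mathbf u\in C}|\gamma_{\mathbf u}(\mathbf x)|\,\|\mathbf u-\bar{\mathbf x}\|^2\Big),\tag{3}$$
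$$G_\eta(\mathbf v,S)=\sum_{k=1}^K\bigg(\frac{\alpha R}{\sqrt{m[k]}}\Big(1+\sqrt{\tfrac12\log\tfrac1\eta}\Big)+O_k\bigg)^2.\tag{4}$$
Undefined blocks of either predictor are set to $0$, and $G_\eta=+\infty$ if a class is missing from $S$.

**Lemma 1. (Prior Predictor Approximation.)** *Fix $\mathbf v$, $D$, $m$ and $\eta\in(0,1)$, and let $S\sim D^m$. There is a random variable $W\ge0$ with $\mathbb EW\le\eta$ such that, almost surely,*
$$\|\bar\Phi_{\mathbf v}(S)-\Phi_{\mathbf v}(D)\|^2\le(1+W)\,G_\eta(\mathbf v,S).$$

The proof is in Appendix B.1. The factor $1+W$ fits (2) and avoids a union bound over the classes.

### 3.3 Localized Meta-Learning Bound with Gaussian Randomization

Fix $c_1,c_2>0$ and $\delta\in(0,1]$, and abbreviate
$$\lambda_0=\frac{c_1'}{c_1n},\qquad \lambda_i=\frac{c_1'c_2'}{c_2nm_i},\qquad G_i=\mathbb E_{\mathbf v}\,G_{\delta/(4n)}(\mathbf v,S_i).$$
When $\alpha,\beta$ are constants, the expectation in $G_i$ has no effect.

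**Theorem 1.** *Fix any hyperprior $\mathcal P$. With probability at least $1-\delta$, every hyperposterior $\mathcal Q$ satisfies*
$$er(\mathcal Q)\le c_1'c_2'\hat{er}(\mathcal Q)+\lambda_0\Big(KL(\mathcal Q\|\mathcal P)+\log\frac2\delta\Big)+\sum_{i=1}^n\lambda_i\bigg(\frac{\mathbb E_{\mathbf v}\|\mathbf w_i^Q-\bar\Phi_{\mathbf v}(S_i)\|^2+G_i}{\sigma_{\mathbf w}^2}+\log\frac{4n}\delta\bigg).\tag{5}$$

The proof is in Appendix B.2.

Now take the Gaussian model of Liu et al. The meta-parameter lists the anchor embeddings, $\mathbf v=(\phi_{\mathbf v}(\mathbf u))_{\mathbf u\in C}$, so $\bar\Phi_{\mathbf v}$ is linear in $\mathbf v$. Let $\mathcal P=\mathcal N(0,\sigma_{\mathbf v}^2I)$ and $\mathcal Q=\mathcal N(\mathbf v^{\mathcal Q},\sigma_{\mathbf v}^2I)$. Writing $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$, define the task complexity and the residual variance by
$$A_i=\|\mathbb E_{\mathbf v}\mathbf w_i^Q-\bar\Phi_{\mathbf v^{\mathcal Q}}(S_i)\|^2,\qquad V_i=\operatorname{Var}_{\mathbf v}\big(\mathbf w_i^Q-\bar\Phi_{\mathbf v}(S_i)\big).$$
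Both are read as $+\infty$ if $\mathbf w_i^Q$ has no finite second moment.

The original derivation uses three conditions without stating them.

* **(C1)** $|\gamma_{\mathbf u}(\mathbf x)|\le1$. Their $O_{\alpha,\beta}(\gamma,C)$ is (3) without the factors $|\gamma_{\mathbf u}(\mathbf x)|$, which are discarded in the last line of the proof of their Lemma 1.
* **(C2)** $V_i\le d_{\mathbf w}K\sigma_{\mathbf v}^2$ for all $i$. Their Eq. (28) asserts this with equality.
* **(C3)** $\sigma_{\mathbf w}^2\le1$ and $2\sigma_{\mathbf v}^2\le1$. In passing from (L35) to (L9), some nonnegative terms are multiplied by $1/\sigma_{\mathbf w}^2$ or $1/(2\sigma_{\mathbf v}^2)$.

Let $G_i^\circ$ be $G_i$ computed with their $O_{\alpha,\beta}(\gamma,C)$ in place of $O_k$.

**Theorem 2. (The LML Bound.)** *In the Gaussian model, with probability at least $1-\delta$, every $\mathbf v^{\mathcal Q}$ satisfies*
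$$er(\mathcal Q)\le c_1'c_2'\hat{er}(\mathcal Q)+\lambda_0\Big(\frac{\|\mathbf v^{\mathcal Q}\|^2}{2\sigma_{\mathbf v}^2}+\log\frac2\delta\Big)+\sum_{i=1}^n\lambda_i\Big(\frac{A_i+V_i+G_i}{\sigma_{\mathbf w}^2}+\log\frac{4n}\delta\Big).\tag{6}$$
*On the same event, (L35) holds whenever (C1) and (C2) do. If (C3) holds as well, so does the printed inequality (L9), namely*
$$\begin{aligned}er(\mathcal Q)\le{}&c_1'c_2'\hat{er}(\mathcal Q)+\Big(\lambda_0+\sum_{i=1}^n\lambda_i\Big)\frac{\|\mathbf v^{\mathcal Q}\|^2}{2\sigma_{\mathbf v}^2}+\frac{\lambda_0}{2\sigma_{\mathbf v}^2}\log\frac2\delta\\&+\sum_{i=1}^n\frac{\lambda_i}{\sigma_{\mathbf w}^2}\Big(A_i+\frac{G_i^\circ}{\sigma_{\mathbf w}^2}+d_{\mathbf w}K\frac{\sigma_{\mathbf v}^2}{\sigma_{\mathbf w}^2}+\log\frac{4n}\delta\Big).\end{aligned}\tag{7}$$

The proof is in Appendix B.3. The term $\sum_{i\ge1}\lambda_i\|\mathbf v^{\mathcal Q}\|^2/(2\sigma_{\mathbf v}^2)$ of (L9) and (L35) is absent from (6). For fixed sample sizes, that term does not decay as more tasks are observed.

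## 4 EXAMPLES

**Where the conditions hold.** The values $\sigma_{\mathbf w}=\sigma_{\mathbf v}=0.01$ used by Liu et al. satisfy (C3).

Every nonnegative coding satisfies (C1). For such a coding, each block of $\bar\Phi_{\mathbf v}(S)$ is a convex combination of independent Gaussian vectors, so $\operatorname{Var}_{\mathbf v}\bar\Phi_{\mathbf v}(S)\le d_{\mathbf w}K\sigma_{\mathbf v}^2$. A 1-Lipschitz map cannot increase variance, because $\operatorname{Var}Z=\frac12\mathbb E\|Z-Z'\|^2$ for an independent copy $Z'$. Hence (C2) holds if, in each task, $\mathbf w^Q-\bar\Phi_{\mathbf v}(S)$ is a 1-Lipschitz function of $\bar\Phi_{\mathbf v}(S)$. This includes posterior means that do not vary with $\mathbf v$. It also includes the minimizer of $F_S(\mathbf w)+\|\mathbf w-\bar\Phi_{\mathbf v}(S)\|^2$ for finite convex $F_S$, since the identity minus a proximal map is 1-Lipschitz.

**Why $\alpha,\beta$ should depend on $\mathbf v$.** Independent Gaussian anchor values cannot satisfy $\|\phi_{\mathbf v}(\mathbf u)-\phi_{\mathbf v}(\mathbf u')\|\le\alpha\|\mathbf u-\mathbf u'\|$ almost surely with a constant $\alpha$. Read literally, the original hypothesis therefore forces a single anchor, and (C1) is then automatic. Our formulation includes that case and allows any number of anchors.

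**Where the conditions fail.** The bound (6) remains valid, but the printed one need not.

**Proposition 1.** *For each of (C1), (C2) and (C3), there is an instance of the Gaussian model that satisfies the other two and in which (7) fails with probability greater than $\delta$, already for $\mathcal Q=\mathcal P$.*

The instances are given in Appendix C. Those for (C2) and (C3) have constant $\alpha,\beta$, so they refute the unrestricted statement exactly as printed.

## 5 CONCLUSION

The LML bound follows by applying Catoni's inequality across tasks to a clipped single-task bound. All within-task reasoning takes place at a fixed meta-parameter, which shortens the proof and removes a complexity term. Like the original theorem, our results treat the coding as fixed in advance. A coding learned from the observed tasks would have to be included in the meta-parameter and paid for in the divergence.

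---

# Supplementary Materials

Appendix A reviews earlier work, Appendix B contains the complete proof of the bound, and Appendix C gives the counterexamples.

## A RELATED WORK

**Meta-Learning.** Pentina & Lampert (2014) and Amit & Meir (2018) pass through the true risks of the observed tasks, and Liu et al. (2021) follow the latter's union-bound argument. Guan & Lu (2022), Rezazadeh (2022) and Zakerinia et al. (2024) refine this two-level approach. One of the square-root bounds of Zakerinia et al. also removes a meta-level divergence from the within-task term. We know of no proof of the LML bound itself other than the original.

The closest arguments to ours are the following.

* Maurer (2005) compares the transfer risk with the expectation of a sample statistic and then estimates that expectation across tasks. We take this order of argument from him.
* Farid & Majumdar (2021) use the same order to avoid a union bound, with uniform stability within tasks and PAC-Bayes across them.
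* Riou et al. (2023) use the within-task PAC-Bayes objective as a meta-level loss and obtain expected excess-risk bounds for Gibbs posteriors.

The LML bound is a high-probability statement with unbounded, sample-dependent complexity terms, for learners that need be neither stable nor Gibbs. We handle these features by combining the clipping step (2) with the multiplicative form of Lemma 1.

**Localized PAC-Bayes Learning.** Centering a Gaussian prior at an expectation, and estimating that center by concentration, appears in Parrado-Hernández et al. (2012) and Rivasplata et al. (2018). The prior predictors and the splitting of the distance at $\bar\Phi_{\mathbf v}(S)$ come from Liu et al. Within Lemma 1, the Taylor step is that of Yu et al. (2009), and the concentration of an empirical mean is standard (Shawe-Taylor & Cristianini, 2004). Both are derived below.

## B THEORETICAL RESULTS

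### B.1 Proof of Lemma 1

Condition on the labels. The inputs are then independent, each with its class-conditional law. If a class is missing, take $W=0$. Otherwise write $\phi=\phi_{\mathbf v}$ and
$$r_k=\frac{\alpha R}{\sqrt{m[k]}},\qquad t=\sqrt{\tfrac12\log\tfrac1\eta},\qquad \Delta_k=\Big\|\frac1{m[k]}\sum_{\mathbf x\in S[k]}\phi(\mathbf x)-\Phi_{\mathbf v}(D)[k]\Big\|.$$
Since $\sum_{\mathbf u}\gamma_{\mathbf u}(\mathbf x)=1$ and $\sum_{\mathbf u}\gamma_{\mathbf u}(\mathbf x)(\mathbf u-\bar{\mathbf x})=0$,
$$\sum_{\mathbf u}\gamma_{\mathbf u}(\mathbf x)\phi(\mathbf u)-\phi(\mathbf x)=\phi(\bar{\mathbf x})-\phi(\mathbf x)+\sum_{\mathbf u}\gamma_{\mathbf u}(\mathbf x)\big[\phi(\mathbf u)-\phi(\bar{\mathbf x})-\nabla\phi(\bar{\mathbf x})^\top(\mathbf u-\bar{\mathbf x})\big].$$
Applying Definition 1 and averaging over $S[k]$ gives
$$\|\bar\Phi_{\mathbf v}(S)[k]-\Phi_{\mathbf v}(D)[k]\|\le O_k+\Delta_k.\tag{8}$$
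If $\alpha R=0$, then $\Delta_k=0$ and $W=0$ works. Assume $\alpha R>0$.

The set $\phi(\mathcal X)$ has diameter at most $\alpha R$. Within a class, $\operatorname{Var}\phi(\mathbf x)=\frac12\mathbb E\|\phi(\mathbf x)-\phi(\mathbf x')\|^2\le\alpha^2R^2/2$, so $\mathbb E\Delta_k\le r_k/\sqrt2$. Changing one input moves $\Delta_k$ by at most $\alpha R/m[k]$. By McDiarmid's inequality, the overshoot $Z_k=(\Delta_k/r_k-1/\sqrt2-t)_+$ satisfies
$$\mathbb EZ_k^2\le\int_0^\infty2s\,e^{-2(t+s)^2}ds\le\eta\int_0^\infty 2s\,e^{-2s^2}ds=\frac\eta2.$$
Put $q=\frac12\sum_kr_k^2$ and $W=q^{-1}\sum_kr_k^2Z_k^2$. Then $\mathbb EW\le\eta$ given the labels, and hence also unconditionally.

Let $a_k=O_k+r_kt+r_k/\sqrt2$, so that (8) is at most $a_k+r_kZ_k$. The triangle and Cauchy–Schwarz inequalities give
$$\|\bar\Phi_{\mathbf v}(S)-\Phi_{\mathbf v}(D)\|^2\le\big(\|a\|+\sqrt{qW}\big)^2\le(1+W)\big(\|a\|^2+q\big).$$
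Finally, $(b+r/\sqrt2)^2+r^2/2\le(b+r)^2$ for $b,r\ge0$. Taking $b=O_k+r_kt$ and $r=r_k$, and summing over $k$, gives $\|a\|^2+q\le G_\eta(\mathbf v,S)$. ∎

### B.2 Proof of Theorem 1

Let $\eta=\delta/(4n)$ and
$$B(\mathbf v,T)=c_2'\hat L(\mathbf v,T)+\frac{c_2'}{c_2m}\bigg(\frac{\|\mathbf w^Q-\bar\Phi_{\mathbf v}(S)\|^2+G_\eta(\mathbf v,S)}{\sigma_{\mathbf w}^2}+\log\frac1\eta\bigg).$$

**First step.** Fix $\mathbf v$, $D$ and $m$. The prior $P=\mathcal N(\Phi_{\mathbf v}(D),\sigma_{\mathbf w}^2I)$ does not depend on $S$. By Lemma 1,
$$KL(Q\|P)=\frac{\|\mathbf w^Q-\Phi_{\mathbf v}(D)\|^2}{2\sigma_{\mathbf w}^2}\le\frac{\|\mathbf w^Q-\bar\Phi_{\mathbf v}(S)\|^2+(1+W)G_\eta(\mathbf v,S)}{\sigma_{\mathbf w}^2}.$$
So (1), with parameters $c_2$ and $\eta$, gives $L\le(1+W)B$ outside an event $E$ of probability at most $\eta$. By (2) and $L\le1$, we have $L\le\min\{1,B\}+W+\mathbf 1_E$. Averaging over $S$ and then over $(D,m)$ yields
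$$\mathbb E_TL(\mathbf v,T)\le\mathbb E_T\min\{1,B(\mathbf v,T)\}+2\eta\qquad\text{for every }\mathbf v.\tag{9}$$

**Second step.** Apply (1) to the tasks $T_1,\dots,T_n$, with loss $\min\{1,B\}$, prior $\mathcal P$, and parameters $c_1$ and $\delta$. Inequality (9) is deterministic, so with probability at least $1-\delta$ every $\mathcal Q$ satisfies
$$er(\mathcal Q)\le\frac{c_1'}n\sum_{i=1}^n\mathbb E_{\mathbf v}B(\mathbf v,T_i)+\lambda_0\Big(KL(\mathcal Q\|\mathcal P)+\log\frac1\delta\Big)+2\eta.$$
Since $\lambda_0\ge1/n$, we have $2\eta\le1/(2n)\le\lambda_0\log2$. Substituting the definition of $B$ gives (5). ∎

### B.3 Proof of Theorem 2

We have $KL(\mathcal Q\|\mathcal P)=\|\mathbf v^{\mathcal Q}\|^2/(2\sigma_{\mathbf v}^2)$. Linearity gives $\mathbb E_{\mathbf v}\bar\Phi_{\mathbf v}=\bar\Phi_{\mathbf v^{\mathcal Q}}$, so $\mathbb E_{\mathbf v}\|\mathbf w_i^Q-\bar\Phi_{\mathbf v}(S_i)\|^2=A_i+V_i$. Thus (5) becomes (6).

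Condition (C1) gives $G_i\le G_i^\circ$, and (C2) gives $V_i\le d_{\mathbf w}K\sigma_{\mathbf v}^2$. Making these replacements in (6) and adding the nonnegative term $\sum_{i\ge1}\lambda_i\|\mathbf v^{\mathcal Q}\|^2/(2\sigma_{\mathbf v}^2)$ produces exactly (L35). Under (C3), each of its terms is at most the corresponding term of (7). ∎

## C DETAILS OF EXAMPLES

We prove Proposition 1. Nothing here is used in Appendix B.

Throughout, take $d=d_{\mathbf w}=R=1$, $K=2$, the zero-one loss, $c_1=c_2=1$, $\delta=1/4$ and $\mathbf v^{\mathcal Q}=0$. The *one-anchor model* has $C=\{0\}$, $\gamma_0\equiv1$, $\phi_v\equiv v$ and $\alpha=\beta=1$. It satisfies (C1), and both predictors equal $(v,v)$ when both classes occur. The conditions need only be checked on the samples for which we show that (7) fails.

### C.1 Without (C3)

Use the one-anchor model with $\mathcal X=\{0,1\}$, $\mathbf w^Q=0$, and $h_{\mathbf w}(x)=x+1$ for all $\mathbf w$. The environment has two equally likely tasks. In both, $x$ is uniform, and the labels are $y=x+1$ and $y=2-x$ respectively. Thus $er(\mathcal Q)=1/2$.

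Let $n=1$ and $m=3$. With probability $3/8$, the first task is observed and both classes occur. Then $\hat{er}(\mathcal Q)=A_1=0$ and $V_1=2\sigma_{\mathbf v}^2$, so (C2) holds. The right side of (7) tends to $0$ as $\sigma_{\mathbf v}=\sigma_{\mathbf w}\to\infty$.

### C.2 Without (C2)

Let $\sigma_{\mathbf v}=\sigma_{\mathbf w}=1/2$ and $m=n$, and let $\mathcal X\subset[0,1]$ have $n^4$ points. In every task, $x$ and $y$ are independent and uniform, so $er(\mathcal Q)=1/2$. Call a sample *regular* if its inputs are distinct and both classes occur. All $n$ samples are regular with probability at least $1-1/n-n2^{1-n}$.

Use the one-anchor model, and list all maps $\mathcal X\to\{1,2\}$ as $f_1,f_2,\dots$. Set $h_{\mathbf w}=f_j$ when $\big||\mathbf w[1]|-nj\big|<n/2$, and $h_{\mathbf w}=f_1$ when there is no such $j$. The learner reads $v$ from its prior, finds the first empirical risk minimizer $f_j$, and returns $\mathbf w^Q=(\operatorname{sign}(v)\,nj,\,0)$.

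On regular samples, $A_i=0$ by symmetry and $G_i^\circ=O(\log n)$. Moreover $\hat{er}(\mathcal Q)\le\mathbb P(|\xi|\ge n)$ for a standard normal $\xi$. The right side of (7) is therefore $O(\log n/n)$, which is below $1/2$ for large $n$.

### C.3 Without (C1)

Keep the tasks and variances of C.2. Choose positive numbers $M(x)$, $x\in\mathcal X$, that are algebraically independent over $\mathbb Q$. Take the anchors $-1,0,1$ with weights $\big(sM(x),\,1-2sM(x),\,sM(x)\big)$, so that $\bar x=0$.

Let $\phi_{\mathbf v}=\sum_uv_u\psi_u$, where the $\psi_u$ are fixed smooth compactly supported functions with $\psi_u(u')=\mathbf 1\{u=u'\}$ on the anchors. Then $\alpha,\beta=O(\|\mathbf v\|)$. The unweighted coding error is at most $\alpha+2\beta$, so $G_i^\circ=O(\log n)$ on regular samples, uniformly in $s$.

The learner returns $\mathbf w^Q=\bar\Phi_{\mathbf v}(S)$, so $A_i=V_i=0$. If $\bar M_k$ is the mean of $M$ over $S[k]$, then
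$$\mathbf w^Q[k]=v_0+s(v_{-1}-2v_0+v_1)\bar M_k .$$
For $\mathbf v\sim\mathcal Q$ and $\mathbf w\sim Q$, the ratio $\mathbf w[1]/\mathbf w[2]$ therefore tends in probability to $\bar M_1/\bar M_2$ as $s\to\infty$. For regular samples, algebraic independence and unique factorization of polynomials show that this limit determines the sets $S[1]$ and $S[2]$.

Let $h_{\mathbf w}$ be a classifier that fits a regular sample whose ratio is nearest to $\mathbf w[1]/\mathbf w[2]$. There are finitely many regular samples, so for large $s$ the empirical error is at most $1/n$ on each of them. The right side of (7) is again $O(\log n/n)$, while $er(\mathcal Q)=1/2$. ∎
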